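# Stability of Limit Points of Stochastic Gradient Algorithms for Analytic Functions: A Necessary and Sufficient Step-Size Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic gradient algorithm is considered for a real analytic function, with nonincreasing steps $a_n\to0$, $\sum a_n=\infty$, and locally bounded martingale-difference noise whose covariance is locally bounded below. Nothing is assumed about the critical points. The limit of the algorithm, when it exists, is proved to be almost surely a stable equilibrium, for all such functions and noises in all dimensions, if and only if $\sum a_n^p=\infty$ for every $p$. For a given function, ball, and noise bounds, one value of $p$ suffices. Thus, with steps $n^{-\alpha}$ and $\alpha$ small enough, almost every trajectory staying in the ball avoids all saddle points, however degenerate. Its limit set is a whole component of a level set and consists of local minimizers. With a small constant step $a$, the algorithm leaves the ball or comes within $a^{3/4}$ of a local minimizer in expected time polynomial in $1/a$, with an exponent depending on the same data.**

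***Index Terms*—Degenerate saddle point, hitting time, stable limit point, stochastic approximation, subanalytic function.**

## I. Introduction

The stochastic approximation (SA) algorithm of Robbins and Monro [1], applied to the minimization of $L:\mathbb R^d\to\mathbb R$, reads

$$x_{n+1}=x_n+a_n\big(-\nabla L(x_n)+w_{n+1}\big), \tag{1}$$

where $\{w_n\}$ is the observation noise. Convergence theorems place its limit points among the equilibria of

$$\dot x=-\nabla L(x). \tag{2}$$

Only the stable equilibria are wanted. For analytic $L$, these are exactly the local minimizers [3].

Fang and Chen [2] asked whether the limit of an SA algorithm must be stable. Their examples show that it need not be, even under i.i.d. noise. They obtained stability by assuming, among other things, that one noise path drives every initial value to the same limit. This hypothesis concerns the outcome of the algorithm. We ask instead when stability is forced by the steps, which the user controls.

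If the Hessian has a negative eigenvalue, the equilibrium is avoided under weak conditions [4]–[9]. Degenerate saddle points can be limits even on the line [10]. Karatapanis [11] showed that in one dimension they are avoided when the steps decrease slowly enough, and this is the closest predecessor of our result.

In several dimensions, the polynomial time bounds of [12]–[14] lead to points satisfying approximate second- or third-order conditions, which need not be near a local minimizer. Degenerate saddles of a specified order are treated by Taylor expansion in [15]. Large deviation estimates [16] cover general landscapes, but only on the exponential scale, where polynomial and other subexponential times cannot be told apart.

There are two difficulties. An analytic saddle may be left only through a very thin curved valley, next to other valleys that lead nowhere. Moreover, if the noise is anisotropic or depends on the past, no Gibbs measure is available to compare the valleys.

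We prove that, for locally bounded martingale noise exciting all directions, the passage nevertheless takes polynomial time. For nonincreasing steps, the exact condition for the limit to be stable for all analytic functions and all such noises is

$$\sum_n a_n^p=\infty\qquad\text{for every }p>0. \tag{3}$$

The proof uses test functions whose gradients are almost tangent to the level sets of $L$ at every scale. Lipschitz vector fields of a related kind were constructed by Mostowski [17] and Parusiński [18], and we use their method of lifting vectors through a preparation theorem. Here the fields must in addition be gradients, and their errors must be summable over the scales.

Section II states the conditions and describes the test functions, which are constructed in the Appendix. Section III bounds the ascents of $L(x_n)$. Section IV shows that a connected sublevel set is crossed with polynomial probability. Section V gives an unstable limit whenever (3) fails, and Section VI contains the main theorems.

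## II. The Algorithm and Its Test Functions

We use the following conditions.

A1) $L$ is real analytic or, more generally, subanalytic with a locally Lipschitz gradient.

A2) $\{a_n\}$ is deterministic, positive, and nonincreasing, with $a_n\to0$ and $\sum a_n=\infty$.

A3) $x_0$ is $\mathcal F_0$-measurable and $\{w_n,\mathcal F_n\}$ is a martingale difference sequence. For every $R$ there are $B,\mu>0$ such that, on $\{|x_n|\le R\}$,

$$|w_{n+1}|\le B,\qquad E[w_{n+1}w_{n+1}^{\tau}\mid\mathcal F_n]\ge\mu I .$$

*Remark 1:* The noise need not have a density, and its conditional covariance may depend on the past in any way.

Fix $R$. Until the first exit from $\overline B(0,R)$, the algorithm is unchanged if $L$ is multiplied by a compactly supported semialgebraic $C^2$ function equal to one on $B(0,R+3)$. After the exit, the noise may be replaced by independent vectors of random signs.

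Except in Section V, we therefore assume that the bounds in A3) hold everywhere and that $L$ is constant outside a ball. Then $\nabla L$ is bounded and Lipschitz, and $L$ is globally subanalytic, for which we say *definable*. Standard facts about definable sets are taken from [20]. The letters $C,c$ denote positive constants which, unless stated otherwise, depend only on $L,B,\mu$.

An *$a$-run* is a sequence (1) with a deterministic initial value and all steps in $[a/2,a]$. Our estimates are uniform over $a$-runs, so they apply conditionally after any stopping time. If $\nabla\phi$ is $C$-Lipschitz, then along an $a$-run

$$\phi(x_{n+1})-\phi(x_n)=-a_n(\nabla\phi\cdot\nabla L)(x_n)+a_n\nabla\phi(x_n)\cdot w_{n+1}+O(a^2). \tag{4}$$

*Definition 1:* A set $N$ in a Euclidean space is *$\delta$-flat* at $p\in N$ if, in orthonormal coordinates centered at $p$, it coincides in $B(p,c\delta)$ with the graph of an analytic map $\theta$. Here $\theta$ is defined on the ball of radius $c\delta$ in a coordinate subspace, and $|D^k\theta|\le C\delta^{1-k}$ for $k=1,2,3$.

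Let a set of vectors $\mathcal K(p)$ be given at each point. A covering $N_1,\dots,N_M$ of the space is *regular for $\mathcal K$* if the following holds whenever $p\in N_i$ and $0<\delta\le d(p,N_1\cup\dots\cup N_{i-1})$: the set $N_i$ is $\delta$-flat at $p$, and its tangent vectors at $p$ of length at most $c\delta$ belong to $\mathcal K(p)$.

Write $\omega(t)=\min(|t|,1/|t|)$, and let $P_T$ be the orthogonal projection onto a subspace $T$.

*Proposition 1:* To each level $s\in\mathbb R$ and center $y\in\mathbb R^d$ one can attach a set $\mathcal K(s,y)\subset\mathbb R\times\mathbb R^d$ and lengths $\ell_1(s,y),\dots,\ell_\nu(s,y)>0$ with the following properties. Here $z=x-y$, and $\nu$ and all constants are independent of $(s,y)$.

a) For every $(\dot s,\xi)\in\mathcal K(s,y)$ there is $\phi:\mathbb R^d\to\mathbb R$ with a $C$-Lipschitz gradient such that $\nabla\phi(y)=\xi$ and

$$|\nabla\phi\cdot\nabla L-\dot s|\le C|L-s|. \tag{5}$$

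b) Let $T$ be a subspace and let $D\in(0,\infty]$ be such that $(0,\xi)\in\mathcal K(s,y)$ for all $\xi\in T$ with $|\xi|\le D$. Put

$$e(\rho)=\big(\rho/D+\max_k\omega(\rho/\ell_k)\big)^c .$$

There is $\chi_T:\mathbb R^d\to\mathbb R$ with a $C$-Lipschitz gradient such that, wherever $e=e(|z|)\le c$,

$$\big|\chi_T-|z|^2+2|P_Tz|^2\big|\le Ce|z|^2,\qquad |\nabla\chi_T-2z+4P_Tz|\le Ce|z|, \tag{6}$$

$$|\nabla\chi_T\cdot\nabla L|\le C|L-s|, \tag{7}$$

$$|\nabla\chi_T\cdot\nabla\arctan(L/s)|\le Ce\qquad\text{if }s\ne0. \tag{8}$$

The choice $T=\{0\}$, $D=\infty$ is always allowed, and the function is then written $\chi_0$.

c) $(c|s|,0)\in\mathcal K(s,0)$ for $0<|s|\le c$.

d) One finite covering of $\mathbb R\times\mathbb R^d$ is regular for $\mathcal K$ in all the norms $(s^2/\beta^2+|x|^2/\sigma^2)^{1/2}$, with constants independent of $\beta,\sigma>0$.

e) For each $s$, $\mathbb R^d$ has a covering $N_1,\dots,N_M$ that is regular for $\{\xi:(0,\xi)\in\mathcal K(s,\cdot)\}$, with $M$ independent of $s$. Each $\ell_k(s,\cdot)$ varies by a factor of at most two on the sets $N_i\cap B(p,c\delta)$ of Definition 1.

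The proof is in the Appendix.

*Remark 2:* The polynomial bounds come from (8). Between two consecutive lengths $\ell_k$, and below $D$, the integral $\int e(\rho)\,d\rho/\rho$ is bounded, however many scales lie between them.

## III. Ascent and Descent

The next estimate has the form familiar for reversible dynamics. It does not follow from (4) with $\phi=L$, because the term $O(a^2)$ accumulates where $\nabla L$ is small.

*Proposition 2:* For every $a$-run with $a\le1$, every $T\ge1$, and every $\beta>0$,

$$P\{L(x_n)-L(x_m)\ge\beta\text{ for some }m<n\le T\}\le CT^2e^{-c\beta/a}.$$

*Proof:* We may assume that $\beta/a$ is large. Take $N_1,\dots,N_M$ from Proposition 1d). A large constant $Q$ and then a small constant $\vartheta$ are chosen below. Put $\beta_i=\vartheta^i\beta$ for $0\le i\le M$.

Call $x_m,\dots,x_n$ an *ascent of class $i$* if $L$ is smallest at its first point, is largest at its last point, and $L(x_n)-L(x_m)\in[\beta_i,2\beta_i]$. Since $L$ changes by $O(a)$ in one step, the event in question produces an ascent of class $0$. For the same reason, an ascent of class $i<M$ begins with an ascent of class $i+1$ and also ends with one.

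For an ascent of class $i$, put $X_k=(L(x_k),x_k)$ and

$$t=\sum_{k=m}^{n-1}a_k,\qquad \sigma^2=\beta_it,\qquad \|(s,x)\|^2=\frac{s^2}{\beta_i^2}+\frac{|x|^2}{\sigma^2}.$$

Note that $\sigma/a$ is large. For each triple $(m,n,i)$ we condition on $\mathcal F_m$ and discard two events of probability at most $Ce^{-c\beta/a}$.

1) *Outside the first event, $|x_k-x_m|\le C\sigma$ along the ascent.* Take $\chi_0$ for $(s,y)=X_m$. There are only $\nu$ lengths. Hence, for a large constant $C_1$, there is $\rho\in[C_1\sigma,C\sigma]$ such that (7) and $|\chi_0-|z|^2|\le|z|^2/2$ hold for $\rho\le|z|\le4\rho$.

If the ascent reaches $|z|\ge3\rho$, then $\chi_0$ increases by more than $\rho^2$ during a stay in this shell. By (7), the first and last terms in (4) contribute at most $C\beta_it\le\rho^2/2$. By the maximal Azuma inequality, the martingale terms, summed over the visits to the shell, oscillate by $\rho^2/2$ with probability at most $2\exp(-c\rho^2/(at))$. This proves the assertion.

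2) *Outside the second event, no ascent of class $i<M$ satisfies*

$$d(X_m,N_1\cup\dots\cup N_i)\ge Q,\qquad d(X_m,N_{i+1})\le\tfrac1Q,\qquad d(X_n,N_{i+1})\le\tfrac1Q \tag{9}$$

*in its own norm.* Choose $p=(s,y)\in N_{i+1}$ within $2/Q$ of $X_m$. By regularity, $T_pN_{i+1}$ has an orthogonal basis of vectors $(\dot s,\xi)\in\mathcal K(p)$ of length $cQ$. For each of them take $\phi$ from Proposition 1a).

Along the ascent we have $\phi(x)=\phi(y)+\xi\cdot z+O(\sigma^2)$, $|\nabla\phi|\le CQ\sigma$, and $|L-s|\le C\beta_i$. Stop the martingale in (4) when the bound of step 1) first fails. It exceeds $\sigma^2$ in absolute value with probability at most $2\exp(-c\beta_i/(Q^2a))$. Otherwise (4) and (5) give

$$|\dot s\,t+\xi\cdot(x_n-x_m)|\le C\sigma^2,$$

with $C$ independent of $Q$. The left side equals $\sigma^2|\langle V,(\dot s,\xi)\rangle|$, where $V=(\beta_i,x_n-x_m)$. Thus the projection of $V$ on $T_pN_{i+1}$ has norm at most $C/Q$.

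By (9) and flatness, $X_n-X_m$ is within $C/Q$ of $T_pN_{i+1}$. Both vectors have norm at most $C$, so $\langle V,X_n-X_m\rangle\le C/Q$. By its definition, this scalar product is at least one. We fix $Q$ large enough to make this a contradiction.

3) Call an ascent of class $i$ *free* if it satisfies the first inequality in (9). Every ascent of class $0$ is free, and none of class $M$ is.

Take a free ascent of class $i<M$, together with its initial and final ascents of class $i+1$. Their norms are at least $\vartheta^{-1/2}$ times its norm. By step 1), their first points are therefore at distance at least $Q$ from $N_1\cup\dots\cup N_i$ in their own norms.

If neither is free, both first points are within $Q$ of $N_{i+1}$ in those norms. Then $X_m$ and $X_n$ are within $(Q+C)\vartheta^{1/2}\le1/Q$ of $N_{i+1}$ in the original norm, contrary to step 2). So one of the two is free. By induction, no ascent of class $0$ exists outside the discarded events. □

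From now on, with $K$ a large constant, put

$$\eta=Ka\log(1/a),\qquad b=a^{3/4},\qquad \mathcal E=\{L\le-\eta/2\}.$$

We study the level zero. Another level $l$ is treated by replacing $L$ with $L-l$.

*Proposition 3:* There is $\gamma>0$ such that, for all large $K$ and all small $a$, each of the following occurs within $a^{-4}$ steps with probability at least $1/2$:

i) an $a$-run starting in $\{L\le\gamma\}$ reaches $\{L\le\eta/4\}$;

ii) an $a$-run starting in $\mathcal E$ reaches $\{L\le-\gamma\}$.

*Proof:* Take $\gamma$ so small that Proposition 1c) applies and $\{0<|L|<2\gamma\}$ is bounded. Let $s=L(x_0)$ satisfy $\eta/4\le|s|\le\gamma$. By Proposition 1a) and 1c), there is $\phi$ with $\nabla\phi(0)=0$ and $\nabla\phi\cdot\nabla L\ge c|s|$ on a band $\{|L-s|<c|s|\}$.

By (4), $\phi$ has drift at most $-a^2$ in the band, near which its oscillation is bounded. The run therefore leaves the band within $a^{-3}$ steps, except with probability $Ca$. By Proposition 2, it leaves upward in this time with probability at most $a$, if $K$ is large. Repeating the argument $O(\log(1/a))$ times gives both assertions. □

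## IV. Passage Through a Sublevel Set

We first give a discrete form of the classical convex barrier argument.

*Lemma 1:* Let $z=x-y$ and $b\le\rho_1\le\rho_2/2\le1$. Let $g\ge1$ be such that $\log g(\rho)$ is 1-Lipschitz in $\log\rho$ and $g\le a^{-1/8}$ on $[\rho_1,\rho_2]$. Let $\chi$ have a $C$-Lipschitz gradient. Suppose that, on a Borel set $\mathcal D\subset\{\rho_1\le|z|\le\rho_2\}$,

$$\rho_1^2/2\le\chi\le2|z|^2,\qquad |z|\le|\nabla\chi|\le3|z|,\qquad |\nabla\chi\cdot\nabla L|\le a\,g(|z|).$$

Let $\tau$ be the exit time of an $a$-run from $\mathcal D$. For small $a$ and either choice of sign,

$$P\{\tau\le\varpi^{-1},\ \pm(\chi(x_\tau)-\chi(x_0))\ge-a^2\}\ge\varpi,\qquad \varpi=a^C\exp\Big(-C\int_{\rho_1}^{\rho_2}g\,\frac{d\rho}{\rho}\Big).$$

*Proof:* We may assume $x_0\in\mathcal D$. Let $U$ be convex, with $\pm U'>0$ and

$$U''(t)=A\,|U'(t)|\,g(\sqrt t)/t\qquad\text{on }[\rho_1^2/4,4\rho_2^2],$$

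and with $U''=0$ elsewhere. Normalize it so that $1\le|U'|\le\Lambda$, where $\log\Lambda\le CA\int_{\rho_1}^{\rho_2}g\,d\rho/\rho$.

Let $\Delta$ be the increment of $\chi$ in one step from a point of $\mathcal D$. By (4), $|E\Delta|\le Ca^2g(|z|)$. The variable $\nabla\chi\cdot w$ is centered, is bounded by $C|z|$, and has variance at least $c|z|^2$. Hence $\pm\Delta\ge ca|z|$ with probability at least $c$.

The remainder $U(\chi+\Delta)-U(\chi)-U'(\chi)\Delta$ is always nonnegative. On the event just described it is at least

$$cA|U'(\chi)|\,g(\sqrt\chi)\min\big(a^2|z|^2/\chi,\ a|z|\big)\ \ge\ cA|U'(\chi)|\,a^2g(|z|).$$

The last inequality uses the hypotheses on $g$, together with $\chi\le2|z|^2$ and $|z|\ge b$. For a large constant $A$, it follows that $U(\chi(x_n))$ has drift at least $a^2$ before $\tau$.

Up to time $\tau$ this process changes by at most $C\Lambda$. Optional stopping gives $E\tau\le C\Lambda a^{-2}$ and $EU(\chi(x_\tau))\ge U(\chi(x_0))$. If $\pm(\chi(x_\tau)-\chi(x_0))<-a^2$, then $U$ has lost at least $a^2$. The opposite event thus has probability at least $ca^2/\Lambda$. Markov's inequality for $\tau$ completes the proof. □

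Write $x\rightsquigarrow x'$ if every $a$-run starting in $\overline B(x,b)$ reaches $\overline B(x',b)\cup\mathcal E$ within $a^{-N}$ steps with probability at least $a^N$. A bounded number of such relations may be composed, at the cost of increasing $N$.

*Theorem 1:* In the setting of Section II, for every large $K$ there is $N$ with the following property. For all small $a$, $x\rightsquigarrow x'$ whenever $x$ and $x'$ are joined by a path in $B(0,R+3)\cap\{L<\eta/2\}$.

*Proof:* 1) *Large gradients.* Suppose $L(x)<\eta$ and $G=|\nabla L(x)|\ge a^{1/3}$. Start in $\overline B(x,b)$ and take $m=\lceil a^{-5/6}\rceil$ steps, whose sum $t$ is of order $a^{1/6}$. With probability at least $1/2$, all partial sums of $a_nw_{n+1}$ are $O(a^{7/12})=o(Gt)$. Gronwall's inequality then gives $x_m=x-t\nabla L(x)+o(Gt)$, so

$$L(x_m)\le\eta-tG^2/2\le-\eta.$$

Thus $x\rightsquigarrow x'$ for every $x'$. When starting near a point $x$ with $L(x)<\eta$, we may therefore assume $|\nabla L(x)|<a^{1/3}$. In that case $|L-L(x)|\le a$ on $\overline B(x,b)$.

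2) *Passable families.* Let $0<h<1$. A family of balls, possibly depending on $a$ and $K$, is *$h$-passable* if for every large $K$ there is $N$ such that, for small $a$, $x\rightsquigarrow x'$ whenever $x,x'$ are joined by a path in $\{L<h\eta\}$ inside one of the balls.

We use the same term for a family of sets, each of which is covered by a bounded number of balls from an $h$-passable family. The same conclusion holds for paths in these sets. Indeed, by uniform finiteness for definable families, a ball meets $\{L<h\eta\}$ in a bounded number of components, so a bounded chain of components links $x$ to $x'$.

The balls of radius $b$ are $h$-passable. To see this, apply Lemma 1 with $y=x'$, $\chi=|z|^2$, $\mathcal D=\{b<|z|<10b\}$, and the minus sign. By step 1), we may take $g=1$.

3) *The induction.* Take the covering of Proposition 1e) for $s=\eta$. We prove the following statement by downward induction on $i$.

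> $(\mathsf S_i)$ For all $A$ and $h$, the sets of diameter at most $Ar$ and at distance at least $r$ from $N_1\cup\dots\cup N_{i-1}$, where $0<r\le1$, form an $h$-passable family.

Statement $(\mathsf S_{M+1})$ is vacuous, and $(\mathsf S_1)$ contains the theorem. Assume $(\mathsf S_{i+1})$.

For $y\in N_i$ put $D(y)=\min\{1,d(y,N_1\cup\dots\cup N_{i-1})\}$, and consider only $y$ with $D(y)>0$. Arrange the numbers $\min\{\ell_k(\eta,y),D(y)\}$ as $\lambda_1\le\dots\le\lambda_\nu$, and set $\lambda_0=0$ and $\lambda_{\nu+1}=D$. Each $\lambda_j$ varies by a factor of at most two on $N_i\cap B(y,cD(y))$. We prove by upward induction on $j$:

> $(\mathsf B_j)$ For every $h$ there is $\varepsilon>0$ such that the balls $B(y,r)$ with $y\in N_i$ and $r\le\varepsilon\lambda_j(y)$ form an $h$-passable family.

Statement $(\mathsf B_0)$ is vacuous, and $(\mathsf B_{\nu+1})$ gives $(\mathsf S_i)$. Indeed, the points of the given set within $\varepsilon r/8$ of $N_i$ are covered by boundedly many balls of radius $\varepsilon r/2$ centered on $N_i$. The other points fall under $(\mathsf S_{i+1})$.

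Assume $(\mathsf B_j)$. The same covering argument and step 2) show that, for all $A$ and $h$, the balls

$$B(y,r),\qquad y\in N_i,\quad r\le A\max\{\lambda_j(y),b\},\quad r\le cD(y), \tag{10}$$

form an $h$-passable family.

To prove $(\mathsf B_{j+1})$, put $\beta=(1-h)/4$ and take $\varepsilon$ small in terms of $\beta$. Let $x,x'$ be joined in $B(y,r)\cap\{L<h\eta\}$, where $r\le\varepsilon\lambda_{j+1}(y)$. Let $y'$ be the point of $N_i$ nearest to $x'$, and let $T=T_{y'}N_i$. Below, $z$ denotes position relative to $y'$. Put

$$\rho_0=\max\{\lambda_j(y'),b\}/\varepsilon .$$

If $r\le\rho_0$, then (10) applies. Assume $r>\rho_0$.

Take $\chi_0$ and $\chi_T$ from Proposition 1b), with level $\eta$ and center $y'$. On $[\rho_0/8,20r]$ their errors are bounded by

$$\bar e(\rho)=C\big(\lambda_j(y')/\rho+\rho/\lambda_{j+1}(y')\big)^c,\qquad \sup\bar e+\int_{\rho_0/8}^{20r}\bar e\,\frac{d\rho}\rho\le C\varepsilon^c. \tag{11}$$

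By (6), the flow lines of $\nabla\chi_0$ cross the spheres $|z|=\rho$ in this range transversally. Sliding along them onto any one sphere is a continuous map. By (6), (8), and (11), sliding changes both $z/|z|$ and $\arctan(L/\eta)$ by at most $C\varepsilon^c$. It therefore carries $\{L<h'\eta\}$ into $\{L<(h'+\beta)\eta\}$ for $0\le h'\le1-\beta$.

We shall apply Lemma 1 twice, on subsets of $\{|L|<\eta\}$. By (8), we may take $g=1+C\bar e\,\eta/a$. By (11),

$$\varpi\ge a^{C+C\varepsilon^cK}.$$

By Proposition 2, $L$ rises by $\beta\eta/2$ within $\varpi^{-1}$ steps with probability at most $C\varpi^{-2}a^{c\beta K}$. This is less than $\varpi/2$ if $\varepsilon$ is small and then $K$ is large. So in both applications we may also require that no such rise occurs.

4) *Moving inward.* Start in $\overline B(x,b)$, where $|z|\le4r$. Apply Lemma 1 to $\chi_0$, with the minus sign and

$$\mathcal D=\{\rho_0<|z|<10r,\ -\eta/2<L<\eta\}.$$

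With probability at least $\varpi/2$, the run stops in $\mathcal E$ or in $\overline B(y',\rho_0)$, and its polygonal path stays in $\{L<(h+\beta)\eta\}$.

Suppose it stops in $\overline B(y',\rho_0)$. Follow its path back from $x_\tau$ to $x_0$, pass to $x$, and follow the given path to $x'$. Slide the part lying outside $\overline B(y',\rho_0)$ onto the sphere $|z|=\rho_0$. This gives a path in

$$\overline B(y',\rho_0)\cap\{L<(h+2\beta)\eta\}$$

from $x_\tau$ to the image $\hat x$ of $x'$. By (10), $x_\tau\rightsquigarrow\hat x$. Hence $x\rightsquigarrow\hat x$.

5) *Moving outward.* Put $\rho'=|x'-y'|$. If $\rho'\le\rho_0$, then $\hat x=x'$ and we are done. Otherwise, since $x'-y'\perp T$, the point $\hat x$ satisfies $|z|=\rho_0$, $|P_Tz|\le C\varepsilon^c\rho_0$, and $L<(h+\beta)\eta$. In particular, $\chi_T\ge\rho_0^2/2$ on $\overline B(\hat x,b)$.

Start in this ball, and apply Lemma 1 to $\chi_T$, with the plus sign and

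$$\mathcal D=\{\rho_0/4<|z|<\rho',\ \chi_T>\rho_0^2/4,\ -\eta/2<L<\eta\}.$$

On the resulting event $\chi_T(x_\tau)>\rho_0^2/4$, which also excludes an exit through the inner sphere. So, with probability at least $\varpi/2$, the run stops in $\mathcal E$ or in $\{\rho'\le|z|\le2\rho'\}$. Its polygonal path stays in $\{L<(h+2\beta)\eta\}$. By (6), it also stays in the cone $\{|P_Tz|\le\frac34|z|\}$.

Suppose it stops in $\{\rho'\le|z|\le2\rho'\}$. Join $x_\tau$ to $\hat x$ along its path, and slide the part with $|z|<\rho'$ onto $|z|=\rho'$. This joins $x_\tau$ to $x'$ inside

$$\{\rho'\le|z|\le2\rho',\ |P_Tz|\le\tfrac45|z|\}\cap\{L<(h+3\beta)\eta\}.$$

By flatness and $\rho'\le C\varepsilon D(y')$, this set is at distance at least $\rho'/2$ from $N_1\cup\dots\cup N_i$. Thus $x_\tau\rightsquigarrow x'$ by $(\mathsf S_{i+1})$. Hence $\hat x\rightsquigarrow x'$, and both inductions are complete. □

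## V. Instability of the Limit

When (3) fails, an exit may be missed forever. The following example is an entropic trap: the only descending valley opens from a region too small to be visited.

*Example 1:* Let $\{a_n\}$ satisfy A2), with $\sum a_n^p<\infty$ for some $p$. Put $q=15p$, and take an integer $k\ge17q+33$. For $x=(u,v)\in\mathbb R^k\times\mathbb R$ define

$$\chi=|u|^2-2v^2,\qquad L=\tfrac12|u|^2v^2-\tfrac14v^4+\chi^3 .$$

Since $L(0,v)<0$ for $v\ne0$, the origin is not a local minimizer and is unstable. Let all coordinates of all $w_n$ be independent random signs. Fix $r_0$ such that $|\nabla L|\le1$ and $\chi\le1/72$ on $\overline B(0,r_0)$. Start at $x_0=(u_0,0)$ with $|u_0|=r_0/4$.

We claim that $x_n\to0$ with probability at least $1/2$, once $L$ and the noise are multiplied by a sufficiently small constant. This multiplication amounts to scaling the steps. We may therefore keep $L$ and $w_n$ and assume that $\sum a_n^p$ is as small as we wish.

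Direct calculation gives $|\nabla\chi|^2=4\chi+24v^2$. For $0\le\chi\le1/72$ it also gives

$$\nabla\chi\cdot\nabla L=-2v^2\chi+3\chi^2|\nabla\chi|^2\le12\chi^3-v^2\chi .$$

Write $a=a_n$, and let $\Delta$ be the increment of $\chi$. If $|x_n|\le r_0$ and $a^{2/5}\le\chi\le a^{1/3}$, then $|\Delta|\le Ca=o(\chi)$. Conditionally on $\mathcal F_n$,

$$E\Delta\ge av^2\chi+(k-16)a^2,\qquad E\Delta^2\le a^2(17\chi+96v^2).$$

Since $k-16\ge17(q+1)$ and $\chi^2\ge a^{4/5}\ge96(q+1)a$, we obtain

$$E(\chi+\Delta)^{-q}-\chi^{-q}\le q\chi^{-q-1}\big(-E\Delta+(q+1)E\Delta^2/\chi\big)\le0 .$$

Let $Y_n=(a_n^{2/5}/\chi(x_n))^q$ if $\chi(x_n)>a_n^{2/5}$, and let $Y_n=1$ otherwise. In the ball, $\chi(x_n)>a_n^{1/3}$ implies $Y_{n+1}\le2^qa_n^p$. As the steps are nonincreasing, it follows that

$$E[Y_{n+1}\mid\mathcal F_n]\le Y_n+2^qa_n^p\qquad\text{while }Y_n<1\text{ and }|x_n|\le r_0 .$$

Hence $\chi(x_n)$ remains positive up to the exit from the ball, except with probability at most $Y_0+2^q\sum a_n^p\le1/4$.

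On $\{\chi\ge0\}$, Euler's identity gives $x\cdot\nabla L\ge3v^4+6\chi^3$, which is positive for $x\neq0$. Fix $r\le r_0$. For small $a_m$ and $n\ge m$, the process $|x_n|^2$ has drift at most $-c_ra_n$ in $\{\chi\ge0,\ r/2\le|x|\le r_0\}$. Moreover, $\exp(c_r|x_n|^2/a_m)$ is a supermartingale there, for a suitable $c_r>0$.

An outward crossing of $r/2\le|x|\le r$ within $\{\chi\ge0\}$ thus begins at time $m$ with probability at most $\exp(-c_r'/a_m)$. These bounds are summable, and for $r=r_0$ their sum is at most $1/4$.

So, with probability at least $1/2$, the trajectory stays in $\overline B(0,r_0)\cap\{\chi>0\}$. On this event it visits each $B(0,r/2)$ infinitely often, because $\sum a_n=\infty$. It makes only finitely many outward crossings of each shell. Therefore $x_n\to0$.

## VI. Stability of the Limit

Let $J^*$ denote the set of limit points of $\{x_n\}$.

*Theorem 2:* Assume A1)–A3), and fix $R$. There is $p<\infty$, depending only on $L$, $R$, and the bounds $B,\mu$, such that $\sum a_n^p=\infty$ implies the following. Almost surely on the event

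$$\{\,\sup_n|x_n|\le R\ \text{ and }\ L(x_n)\text{ converges}\,\}, \tag{12}$$

$J^*$ is an entire connected component of a level set of $L$, and every point of $J^*$ is a local minimizer.

*Proof:* For each level $l$, Proposition 3 applied to $L-l$ gives a number $\gamma_l$. Cover $L(\overline B(0,R))$ by finitely many intervals $(l-\gamma_l,l+\gamma_l)$, and fix a $K$ serving all their centers. Take an integer $N$ so large that two applications of Proposition 3 and one of Theorem 1, in succession, take at most $a^{-N}$ steps and succeed with probability at least $a^N$. Put $p=2N+1$.

Since $\sum a_n^p=\infty$, there are infinitely many $a=2^{-j}$ for which at least $a^{-2N}$ consecutive steps lie in $(a/2,a]$. Each such block contains $a^{-N}$ disjoint windows of length $a^{-N}$. By the conditional Borel–Cantelli lemma, events having conditional probability at least $a^N$ in all late windows occur infinitely often.

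The limit of $L(x_n)$ cannot lie in $(l,l+\gamma_l)$, because Proposition 3i) would give $\liminf L(x_n)\le l$. It cannot lie in $(l-\gamma_l,l)$, by Proposition 3ii). So, on (12), it is almost surely one of the finitely many centers $l$.

As $x_{n+1}-x_n\to0$, the set $J^*$ is connected; compare [2, Proposition 2]. It therefore lies in one of the finitely many components of $\{L=l\}\cap\overline B(0,R+1)$. These are compact and path connected. Fix one of them, $Z$, and consider the part of (12) on which $J^*\subset Z$.

Let $U=\{x:|x|\le R,\ d(x,Z)<\rho\}$. Choose $\rho<1/2$ so that $|L-l|<\gamma_l$ on $U$ and the other components are farther than $2\rho$ from $Z$. For small $a$, every $x\in U$ with $L(x)\le l+\eta/4$ is joined to $Z$ in $B(0,R+1)\cap\{L<l+\eta/2\}$:

- If $L(x)\le l$, move straight toward a nearest point of $Z$ until the level $l$ is reached.
- If $L(x)>l$, follow (2) down to the level $l$, possibly in infinite time. By the Łojasiewicz inequality [21], the length of this curve tends to zero with $\eta$, uniformly in $x$.

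Now fix any $x'$ that is joined to $Z$ by a path in $B(0,R+2)\cap\{L\le l\}$. In a window starting in $U$, apply Proposition 3i), then Theorem 1, and then, if needed, Proposition 3ii). With probability at least $a^N$, the trajectory leaves $U$ or comes within $b$ of $x'$. On our event it eventually stays in $U$. Hence $x'\in J^*$ almost surely.

Letting $x'$ run over a countable dense subset of $Z$ gives $J^*=Z$. In particular $Z\subset\overline B(0,R)$, so $Z$ is a component of the full level set of the original function.

Finally, suppose some point of $Z$ is not a local minimizer. The curve selection lemma then provides an admissible $x'$ with $L(x')<l$. This point cannot belong to $J^*$, so our event has probability zero. □

*Remark 3:* If $a_n\log n\to0$, then $L(x_n)$ converges almost surely along bounded trajectories. This follows from [6, Propositions 4.1, 4.4, 6.4 and Theorem 5.7], since $L$ has finitely many critical values on a ball. The second requirement in (12) can then be dropped. This applies in particular to $a_n=(n+1)^{-\alpha}$ with $0<\alpha\le1/p$.

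*Remark 4:* Theorem 2 also decides the uniqueness of the limit point for these steps. On (12), almost surely, $x_n$ converges if and only if one of its limit points is a strict local minimizer.

*Theorem 3:* For a sequence $\{a_n\}$ satisfying A2), the following are equivalent.

i) $\sum a_n^p=\infty$ for every $p>0$.

ii) In every dimension, for every $L$ satisfying A1) and every initial value and noise satisfying A3), the limit of $\{x_n\}$ is almost surely a local minimizer whenever it exists.

iii) Statement ii) holds for polynomials and for bounded i.i.d. centered noise with positive definite covariance.

*Proof:* Theorem 2, applied for $R=1,2,\dots$, shows that i) implies ii). Clearly ii) implies iii). Example 1 shows that iii) implies i). □

For example, steps equal to $n^{-1/\log\log n}$ for large $n$ satisfy both i) and the condition of Remark 3. No power $n^{-\alpha}$ with $\alpha>0$ satisfies i).

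*Theorem 4:* Assume A1) and A3), and let $a_n\equiv a$. Let $\tau$ be the first time at which $|x_n|>R$ or $x_n$ is within $a^{3/4}$ of a local minimizer of $L$. There are $N$ and $\bar a>0$, depending only on $L,R,B,\mu$, such that for every initial value

$$E\tau\le a^{-N},\qquad 0<a\le\bar a .$$

*Proof:* Use the finite cover from the proof of Theorem 2. Suppose the current value of $L$ lies in $(l-\gamma_l,l+\gamma_l)$. By Proposition 3i), with probability at least $1/2$ the run reaches a point $x$ with $L(x)\le l+\eta/4$. We may assume $|x|\le R$.

Let $x'$ minimize $L$ over the component of $\overline B(0,R+1)\cap\{L\le l+\eta/3\}$ containing $x$. Either $|x'|=R+1$, or $x'$ is a local minimizer. By Theorem 1 and Proposition 3ii), in polynomial time and with polynomial probability, either $\tau$ occurs or $L$ falls to $l-\gamma_l$ or below.

In the latter case repeat the argument. No interval of the cover is used twice. Hence $P\{\tau\le a^{-N'}\}\ge a^{N'}$ for some $N'$, conditionally on any past. Repetition of this estimate bounds $E\tau$. □

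## VII. Concluding Remarks

For analytic gradient systems under A2) and A3), condition (3) settles when the steps alone force the limit to be stable. No condition on the Hessian or on the attraction domain is involved.

The exponents in Theorems 2 and 4 are not explicit, and Example 1 shows that the exponent in Theorem 2 cannot be universal. It remains open to compute the best exponent for a given critical point. Unbounded noise and nongradient regression functions are not covered here.

## Appendix

### A. Proof of Proposition 1

The argument is deterministic. We use the subanalytic preparation theorem [18], [19]; see also [23].

> Given finitely many definable sets and functions on $\mathbb R^k\times\mathbb R\ni(u,t)$, there is an analytic cell decomposition, compatible with the sets, with the following property. Each cell is a graph over a cell of $\mathbb R^k$, or a band. On each band there is an analytic definable center $\zeta(u)$, with $\tau=|t-\zeta(u)|>0$, such that each of the functions is either zero or of the form $m_0\,U(m_1,\dots,m_r)$. Here $m_j=b_j(u)\tau^{\gamma_j}$, where $\gamma_j$ is rational and $b_j$ is analytic, definable, and nonvanishing. The monomials $m_1,\dots,m_r$ are bounded, and $U$ is analytic and nonvanishing near the closure of their range.

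A *list* consists of a finite partition of a Euclidean space into definable analytic manifolds, called its cells, and of finitely many definable functions, each analytic and of constant sign on every cell. A definable set or function is added to a list by refining the partition. Functions defined on a subset are extended by zero.

For $0<\varepsilon\le1$, let $G_\varepsilon$ at a given point be the set of vectors $v$ tangent to the cell of that point for which

$$|vf|\le\min\{|f|,\ \varepsilon(1+f^2)\}\qquad\text{for all }f\text{ in the list}.$$

Here $vf$ is the derivative along $v$. The set $G_\varepsilon$ is convex and symmetric, contains $\varepsilon G_1$, and shrinks when the list is enlarged. For $v\in G_\varepsilon$, $f\ne0$, and $\gamma>0$,

$$\big|v\log|f|\big|\le1,\qquad \big|v\log|f|\big|\,\omega(f)^\gamma\le2\varepsilon^{\min(\gamma,1)}. \tag{13}$$

Conversely, a tangent vector satisfying (13) with $\gamma=1$ for all nonzero $f$ lies in $2G_\varepsilon$.

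**1) Lifting in one variable.** *For every list on $\mathbb R^k\times\mathbb R$ there are a list on $\mathbb R^k$ and finitely many positive definable lengths $\ell(u)$ with two properties.*

- *Each $v\in G_\varepsilon$ at $u$ has, at every $(u,t)$, a lift $(v,\dot t)\in CG_{\varepsilon^c}$.*
- *If $t>0$ and $e=\max_\ell\omega(t/\ell(u))\le1/4$, then $(0,t)\in CG_{e^c}$ at $(u,t)$.*

Prepare the functions of the list. For a graph cell, put their restrictions into the base list and take the tangent lift.

On a band, each monomial with $\gamma\ne0$ satisfies $|m|=(\tau/\ell)^\gamma$, where $\ell=|b|^{-1/\gamma}$. Put all coefficients $b$, all these lengths, and their ratios into the base list. Choose a length $\ell_0$ maximizing $\omega(\tau/\ell_0)$, and define the lift by $\dot\tau/\tau=v\log\ell_0$. If there is no length, take $\dot\tau=0$. Then

$$\dot m/m=\gamma\,v\log(\ell_0/\ell),\qquad \omega(\tau/\ell)^2\le\omega(\tau/\ell)\,\omega(\tau/\ell_0)\le\omega(\ell_0/\ell).$$

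By (13), $|\dot m/m|\le C$ and $|\dot m/m|\,\omega(m)\le C\varepsilon^c$. These bounds are immediate when $\gamma=0$. For bounded monomials they give $|\dot m|\le C\varepsilon^c$, so $|\dot U/U|\le C\varepsilon^c$. Since $|f|$ is comparable to $|m_0|$, the first property follows.

For the second, include among the lengths the absolute values of the nonzero centers and of the nonzero functions defining graph cells. Set a length equal to one where it is undefined. If $e\le1/4$, then $(u,t)$ lies in a band, and $t\le e|\zeta|$ or $|\zeta|\le et$.

Take $\dot t=t$. In the first case $|\dot\tau/\tau|\le2e$. In the second, $|\dot\tau/\tau|\le2$ and $\omega(m)\le Ce^c$ for every monomial with $\gamma\neq0$. The same estimates follow.

**2) Lifting along a ray.** *For every list in the variables $(s,p,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ there is a list in $(s,p)$, containing positive lengths $\ell_1,\dots,\ell_\nu$ with $\nu\ge1$, with two properties. First, each $V\in G_\varepsilon$ has at every $z$ a lift $(V,\dot z)\in CG_{\varepsilon^c}$ such that, for some $q$,*

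$$|\dot z-qz|\le C\varepsilon^c|z|,\qquad |q|\le C,\qquad |q-V\log\ell_k|\;\omega(|z|/\ell_k)\le C\varepsilon^c\ \ \text{for all }k. \tag{14}$$

*Second, if $z\neq0$ and $e=\max_k\omega(|z|/\ell_k)\le1/4$, there is a vector*

$$(0,\dot z)\in CG_{e^c}\qquad\text{with}\qquad|\dot z-z|\le Ce^c|z|. \tag{15}$$

Substitute $z=\rho u$ with $\rho\in\mathbb R$ and $u\in\mathbb R^d$, and add $\rho,u_1,\dots,u_d$ to the list. Eliminate $u_d,\dots,u_1$ by step 1). Let $\ell_k$ be the lengths given by step 1) for the resulting list in $(s,p,\rho)$. Add the ratios $\rho/\ell_k$, and eliminate $\rho$.

Now lift at $\rho=|z|$, $|u|=1$. We get $|\dot u|\le C\varepsilon^c$, and (14) holds with $q=\dot\rho/\rho$. If $z=0$, then $\dot\rho=0$ and we take $q=0$. For (15), lift the vector with $V=0$ and $\dot\rho=\rho$ through the variables $u_j$.

**3) Regular pieces.** The derivative bounds in this step are of the type used in [22]. We need them uniformly under rescaling of the individual coordinates.

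Let a definable subset of $\mathbb R\times\mathbb R^k$ have fibers of dimension at most $j$ over $s\in\mathbb R$. Apart from a remainder with fibers of smaller dimension, it is a finite union of analytic cylindrical cells $X$, called *pieces*, with the following property. The fibers $X_s$ have dimension $j$, and on them each projection onto $j$ coordinates is either everywhere singular or an injective local diffeomorphism. Injectivity is obtained by numbering the finitely many preimages.

*For every piece $X$ and every list there is a definable set $Z$, with fibers of dimension less than $j$, such that the following holds uniformly in $s$ and in all norms $(\sum c_ix_i^2)^{1/2}$. If $p\in X_s$ and $0<\delta\le d(p,Z_s)$, then:*

- *$X_s$ is $\delta$-flat at $p$;*
- *$X_s\cap B(p,c\delta)$ lies in one cell of the list, and each function of the list varies there by a factor of at most two;*
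- *$(0,v)\in G_1$ for all $v\in T_pX_s$ with $|v|\le c\delta$.*

For each nonsingular projection, write $X_s$ as a graph $(u,\theta(s,u))$. Add the first and second partial derivatives of $\theta$ in $u$ to the list. Put into $Z_s$ the frontier of $X_s$, and the points near which $X_s$ is not contained in one cell.

For each such projection and each variable $u_i$, prepare the list functions with respect to $u_i$. Denote the other coordinates of $u$ by $u'$. Add to $Z$ the points of $X$ over the graph cells. On a band, $|\partial_if|\le C|f|/\tau$.

On a band there are also definable functions $\theta_l^0(s,u')$ with

$$|\theta_l-\theta_l^0|\le C\tau\,|\partial_i\theta_l|. \tag{16}$$

Indeed, $|\partial_i\theta_l|$ is zero or comparable to $|b|\tau^\gamma$. If $\gamma>-1$, take the limit of $\theta_l$ at the end of the band where $\tau$ is smallest. If $\gamma<-1$, take the limit at the other end.

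If $\gamma=-1$, the increment of $\theta_l/b$ between $\tau_1<\tau_2$ is comparable in absolute value to $\log(\tau_2/\tau_1)$. Its supremum over all parameters and over $\tau_2/\tau_1\le t$ is a definable function of order $O(\log t)$, and hence is bounded. So $\tau_2/\tau_1$ is bounded, and either end will do.

Add to $Z$ the points with coordinates $u'$, $u_i=\zeta(s,u')$, and $\theta^0(s,u')$. They form fibers of dimension less than $j$. By (16), $d(p,Z_s)\le C\tau|\partial_i(u,\theta)|$ in each of our norms.

Rescale the coordinates to make the norm Euclidean. At $p$ choose the projection with the largest minor, so that $|\partial_i\theta_l|\le1$. The preceding bounds give, for all tangent $v$,

$$|vf|\le C|f|\,|v|/d(p,Z_s). \tag{17}$$

Apply (17) to the derivatives of $\theta$, and use Gronwall's inequality along rays. The graph continues, with bounded slope, over a ball of radius $c\delta$, since it cannot reach the frontier. It obeys the bounds of Definition 1. By injectivity it is all of $X_s$ over that ball. The other assertions follow from (17).

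Start with the whole space and repeat this construction in decreasing dimensions. At each stage, cover the remainder and the sets $Z$ by pieces of lower dimension. Numbering the pieces in the reverse order of their treatment gives a covering $X_1,\dots,X_M$ with

$$Z_i\subset X_1\cup\dots\cup X_{i-1}.$$

The list used for $X_i$ may depend on $X_i$ and on all later pieces and lists.

**4) Correcting a gradient.** Carry out this construction in $\mathbb R\times\mathbb R^d$ with the following lists. Let $\mathcal L_{M+1}$ consist of $L(x)-s$ and $L(x)/s$.

Given $\mathcal L_{i+1}$ and $X_i$, consider the triples $(s,p,z)$ such that $p\in X_{i,s}$, $z\perp T_pX_{i,s}$, and the normal map $(p,z)\mapsto p+z$ is nonsingular. The local normal projection $\pi$ onto $X_{i,s}$ is then defined near $p+z$, and $D\pi(p+z)$ is a definable function of the triple. Apply step 2) to this set of triples, the entries of $D\pi(p+z)$, and the list $\mathcal L_{i+1}$ evaluated at $(s,p+z)$.

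To the resulting list add $\mathcal L_{i+1}$, the set $X_i$, and the components of the gradients of $\log\ell_k$ along the fibers of $X_i$. This defines $\mathcal L_i$.

Fix $s,\dot s,y$ and a function $\varepsilon(x)>0$ such that $\log\varepsilon$ is a 1-Lipschitz function of $\log|x-y|$. Put

$$\delta_i(x)=d\big(x,\{y\}\cup X_{1,s}\cup\dots\cup X_{i,s}\big).$$

Say that $\chi$ has property $H_i(A,\varepsilon)$ if $\nabla\chi$ is $A$-Lipschitz and, at every $x\ne y$ with $\varepsilon(x)\le1/A$, there is $v$ with

$$(\dot s,v)\in AG_{\varepsilon(x)}\ \text{ for }\mathcal L_{i+1},\qquad |\nabla\chi(x)-v|\le A\,\varepsilon(x)\,\delta_i(x). \tag{18}$$

*If $\chi$ has $H_{i-1}(A,\varepsilon)$, then some $\chi'$ has $H_i(C,\varepsilon^c)$ and satisfies*

$$|\chi'-\chi|+|x-y|\,|\nabla\chi'-\nabla\chi|\le C\min(1,\varepsilon)^c|x-y|^2. \tag{19}$$

*The constants depend only on $A$ and $L$.*

Write $X=X_i$ and $\delta=\delta_{i-1}$. We work where $\varepsilon$ is below a small constant, in the tube $d(x,X_s)<c\delta(x)$. There the nearest point $p=\pi(x)$ is unique and analytic in $x$, with $|D\pi|\le C$ and $|D^2\pi|\le C/\delta$. In this step $z=x-p$, so that $\delta_i(x)=|z|$.

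If $\dot s\ne0$, then (18) shows that $X$ lies over an open interval of levels, and $\pi$ is locally analytic in $s$ as well. If $\dot s=0$, all terms below involving $\partial_s$ are omitted.

*a) A model along the piece.* Define

$$F(x)=\chi(\pi x)-\tfrac12\dot s\,\partial_s|x-\pi|^2,\qquad\text{so that}\qquad\nabla F=D\pi\,\nabla\chi(\pi x)+\dot s\,\partial_s\pi .$$

Since $x-\pi=\nabla\frac12|x-\pi|^2$, both $D\pi$ and $D^2\pi$ are fully symmetric. The pointwise Lipschitz constant of $\nabla F$ is therefore at most $C$ plus the norm of the derivative of $D\pi$ along $(\dot s,\nabla\chi(p))$.

Take $v$ from (18) at $p$, and lift $(\dot s,v)$ by step 2). The entries of $D\pi$ were listed, so their derivatives along $(\dot s,v+\dot z)$ are bounded. Also $|v+\dot z-\nabla\chi(p)|\le C\delta$, while $|D^2\pi|\le C/\delta$. Hence $\nabla F$ is locally $C$-Lipschitz.

Let $\mathbf n(p)$ be the normal component of $v$. It is determined by the requirement that $(\dot s,v)$ be tangent to $X$, so it is also the normal component of $\dot s\,\partial_s\pi$. Thus $F(p+z)=\chi(p)+\mathbf n(p)\cdot z$.

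It follows that $v^*=\nabla F(p)$ differs from $v$ by a tangent vector of length at most $A\varepsilon\delta$. By step 3),

$$V^*=(\dot s,v^*)\in CG_\varepsilon\ \text{ for }\mathcal L_i,\qquad |v^*-\nabla\chi(p)|\le C\varepsilon\delta. \tag{20}$$

Moreover,

$$\nabla F(p+z)=v^*+t,\qquad t\in T_pX_s,\quad |t|\le C|z|. \tag{21}$$

The rates $q_k(p)=V^*\log\ell_k$ are bounded. They are also locally $C/\delta$-Lipschitz along $X_s$. To see this, put $\Lambda=\log\ell_k\circ\pi$, so that $q_k=\dot s\,\partial_s\Lambda+\nabla F\cdot\nabla\Lambda$ on $X_s$. The Lipschitz constant of $q_k$ is at most $C|\nabla\Lambda|+|V^*\nabla\Lambda|$. On $X$ the components of $\nabla\Lambda$ are listed, so this is at most $C|\nabla\Lambda|\le C/\delta$.

*b) The correction.* Let $c_1\le1$ be the exponent in (14), and put $\kappa=\varepsilon^{c_1/(3\nu+3)}$. Take Whitney cutoff functions $\varphi_\alpha\ge0$, supported in balls $B(p_\alpha,\kappa\delta)$ with $p_\alpha\in X_s$. They have bounded overlap and satisfy $|D^k\varphi_\alpha|\le C(\kappa\delta)^{-k}$ for $k\le2$. Their sum is one at the points of $X_s$ where $\delta>0$ and $\varepsilon$ is small enough.

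In the following definitions, $\kappa,\delta,\ell_k,q_k$ are evaluated at $p_\alpha$. Set

$$Q_\alpha(\rho)=\frac{\sum_kq_k\,\omega(\rho/\ell_k)}{\sum_k\omega(\rho/\ell_k)},\qquad g_\alpha(\rho)=\int_0^\rho r\,Q_\alpha(r)\,dr .$$

Since $|Q_\alpha|+|\rho Q_\alpha'|\le C$, the gradient of $g_\alpha(|z|)$, which is $Q_\alpha(|z|)z$, is locally $C$-Lipschitz.

Among the $\nu+1$ radii $\kappa^{3j+2}\delta$, $0\le j\le\nu$, choose $\rho_\alpha$ with $\omega(\rho_\alpha/\ell_k)\le\kappa$ for all $k$. This is possible because each length excludes at most one radius. Note that $\varepsilon\delta\le\kappa\rho_\alpha$.

Let $\psi$ be smooth, with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define

$$h_\alpha=\psi(|z|/\rho_\alpha)\big(F+g_\alpha(|z|)-\chi\big),\qquad \chi'=\chi+\sum_\alpha\varphi_\alpha(\pi x)\,h_\alpha .$$

For $|z|\le2\rho_\alpha$, (20) and the Lipschitz bounds give

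$$|F+g_\alpha-\chi|\le C\rho_\alpha|z|,\qquad |\nabla(F+g_\alpha-\chi)|\le C\rho_\alpha. \tag{22}$$

Hence $\chi'-\chi$ has a locally $C$-Lipschitz gradient on $\{\delta>0\}$. It is $O(\kappa\delta^2)$, and its gradient is $O(\kappa\delta)$. Extended by zero, it has a globally $C$-Lipschitz gradient, and (19) holds.

*c) Verification of (18).* Outside the tube, $\nabla\chi'=\nabla\chi$ and $\delta\le C\delta_i$, so there is nothing to prove. Inside it we must approximate $\nabla\chi'$ to within $C\varepsilon^c|z|$.

By (22), the terms containing $\nabla(\varphi_\alpha\circ\pi)$ are $O(\kappa|z|)$. By (21), the rest of $\nabla\chi'$ is a convex combination of the vectors

$$(1-\psi)\nabla\chi+\psi\big(v^*+Q_\alpha(|z|)z+t\big)+m_\alpha z .$$

Here $m_\alpha$ is a bounded scalar that vanishes unless $\rho_\alpha\le|z|\le2\rho_\alpha$. We treat the terms in turn, with $G$ referring to $\mathcal L_{i+1}$ at $(s,x)$.

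- If $\psi<1$, then $|z|\ge\rho_\alpha$. The old error in (18) is then $O(\varepsilon\delta)=O(\kappa|z|)$.
- If $m_\alpha\ne0$, then all $\omega(|z|/\ell_k(p))$ are $O(\kappa)$. By (15), $(0,m_\alpha z)$ is within $C\kappa^c|z|$ of a vector of $CG_{\kappa^c}$ with first component zero.
- If $\psi>0$, then $|t|\le C\kappa\delta$, so $(0,t)\in C\kappa G_1$ at $p$ by step 3). Lifting with $\varepsilon=1$ in (14) gives a vector of $C\kappa G_1\subset CG_\kappa$ at $x$, within $C\kappa|z|$ of $(0,t)$.
- By (14) and (20), some vector $(\dot s,\,v^*+qz+O(\varepsilon^{c_1}|z|))$ lies in $CG_{\varepsilon^c}$. Suppose $\max_k\omega(|z|/\ell_k(p))\ge\kappa$. The lengths at $p$ and $p_\alpha$ agree up to a factor two, and $|q_k(p)-q_k(p_\alpha)|\le C\kappa$. The last inequality in (14) then gives $|q-Q_\alpha(|z|)|\le C\kappa$. If the maximum is less than $\kappa$, the term $(Q_\alpha-q)z$ is handled by (15).

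Adding these approximations and using the convexity of $G$ proves $H_i(C,\varepsilon^c)$.

Since $\delta_M=0$, $M$ corrections turn any function with $H_0(A,\varepsilon)$ into a function $\tilde\chi$ with a $C$-Lipschitz gradient, satisfying (19), such that

$$(\dot s,\nabla\tilde\chi)\in CG_{\varepsilon^c}\quad\text{for the list }\{L-s,\ L/s\},\qquad\text{wherever }\varepsilon\le c. \tag{23}$$

**5) Conclusion.** Apply step 2) to $\mathcal L_1$ evaluated at $(s,y+z)$. This gives a list $\mathcal L_0$ in $(s,y)$ and the lengths $\ell_k(s,y)$. Let $\mathcal K(s,y)$ be the set $G_1$ of this list. Now $z=x-y$ again.

For a), let $(\dot s,\xi)\in\mathcal K(s,y)$. By (14), at every $x$ there is $(\dot s,v)\in CG_1$ for $\mathcal L_1$ with $|v-\xi|\le C|z|$. Hence, for a small constant $\varepsilon_0$, the function $\varepsilon_0\,\xi\cdot z$ has $H_0(C,\varepsilon_0)$, with $\varepsilon_0\dot s$ in place of $\dot s$. Correct it and divide by $\varepsilon_0$. Then (23) gives (5), at $x=y$ by continuity, and (19) gives $\nabla\phi(y)=\xi$.

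For b), take $\dot s=0$ and $\chi=|z|^2-2|P_Tz|^2$, whose gradient is $2z-4P_Tz$. The term $2z$ is approximated by (15). The vector $(0,P_Tz)$ lies in $(|z|/D)\mathcal K(s,y)$, so it has a lift in $C(|z|/D)G_1$ within $C|z|^2/D$ of itself. Thus $\chi$ has $H_0(C,\varepsilon)$ with

$$\varepsilon=\big(|z|/D+\max_k\omega(|z|/\ell_k)\big)^c .$$

After correction, (19) gives (6), and (23) gives (7) and (8).

For c), each of the segments $\{0<\pm s<c,\ y=0\}$ lies in one cell of $\mathcal L_0$. Puiseux expansion gives $|s\,\partial_sf|\le C|f|$ on them.

Finally, d) and e) are step 3) applied to $\mathcal L_0$. For d), all of $(s,y)$ are space coordinates and the parameter is a dummy. For e), $s$ is the parameter. □
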